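\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{definition}{Definition}[section]

\DeclareMathOperator*{\pr}{\mathbf{Pr}}
\DeclareMathOperator*{\E}{\mathbf{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\herr}{\widehat{\mathrm{err}}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\|#1\|}

\title{A Short Proof that Drifting Halfspaces with Massart Noise\\ Are Efficiently Learnable}
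\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the task of learning a $\gamma$-margin halfspace with $\eta$-Massart noise when the distribution of labeled examples moves by up to $\Delta$ in total variation per round. Ma, Cao, Diakonikolas, and Diakonikolas recently showed that error $\eta+\tilde O(\Delta^{1/3}/\gamma)$ is achievable in polynomial time. We give a self-contained proof of their theorem in about a page. The learner is the Perspectron of Chandrasekaran, Kontonis, Stavropoulos, and Tian, run on the most recent examples. The progress that one step makes toward the \emph{current} target is a bounded function of the example, so drawing the example from a slightly older distribution barely changes its mean. Earlier targets and noise rates therefore never enter the analysis, and neither projections nor martingale concentration are needed. With other parameters, the same argument gives error $\eta+\tilde O((\eta\Delta)^{1/3}/\gamma+\Delta^{1/2}/\gamma^{3/2})$, which interpolates between the known noisy and realizable rates.
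\end{abstract}

\section{Introduction}

A classifier is trained on past data and evaluated on present data. When the source of the data changes slowly, recent examples are still useful, but each comes from a slightly wrong distribution. A learner must then use enough of them to average out the label noise, and few enough that the change does not mislead it. The following model, which goes back to \cite{Bar92,HL94}, makes this tradeoff precise.

\begin{definition}[Learning under Distribution Drift]\label{def drift}
Let $\B$ be the unit ball of $\R^d$ and let $\Delta\in(0,1)$. A sequence $D^{(1)},D^{(2)},\dots$ of distributions on $\B\times\{\pm1\}$ has \emph{drift rate} $\Delta$ if $\dtv(D^{(t)},D^{(t+1)})\le\Delta$ for all $t$. Examples $(x^{(t)},y^{(t)})\sim D^{(t)}$ are drawn independently. In round $T$, having seen the first $T-1$ of them, the learner outputs a hypothesis $\hat h^{(T)}:\B\to\{\pm1\}$. It is judged by $\err^{(T)}(\hat h^{(T)})$, where $\err^{(T)}(h):=\pr_{(x,y)\sim D^{(T)}}[h(x)\ne y]$.
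\end{definition}

Our concern is with halfspaces $h_w(x)=\sign(w\cdot x)$, where $\sign(0)=1$, that have a margin and whose labels are corrupted by Massart noise \cite{MN06}.

\begin{definition}[Margin Halfspaces with Massart Noise]\label{def massart}
Let $\eta\in[0,1/2]$ and $\gamma\in(0,1)$. A distribution $D$ on $\B\times\{\pm1\}$ is \emph{$(\eta,\gamma)$-Massart} if there is a unit vector $w^*$, called its \emph{target}, such that for almost every $x$,
\[
|w^*\cdot x|\ge\gamma
\qquad\text{and}\qquad
\eta(x):=\pr_D[y\ne h_{w^*}(x)\mid x]\le\eta .
\]
If $\eta(x)$ is constant, we say that $D$ has \emph{random classification noise} (RCN).
\end{definition}

Ma, Cao, Diakonikolas, and Diakonikolas \cite{MCDD26} gave the first efficient learner for drifting sequences of such distributions. Their main theorem \cite[Theorem~1.1]{MCDD26} provides an algorithm that, given $\eta,\gamma,\Delta$, runs in time $\mathrm{poly}(d,1/\gamma,1/\Delta)$ and, in each round $T=\tilde\Omega(\Delta^{-2/3})$, has error $\eta+\tilde O(\Delta^{1/3}/\gamma)$ with probability at least $9/10$. Every round has its own target and its own noise function, and most of their proof is spent comparing these across rounds. We show that this comparison can be skipped.

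\subsection{Our Results}

We prove the main theorem of \cite{MCDD26} in the following explicit form.

\begin{theorem}[Main Result]\label{th main}
Let $n=\lceil\Delta^{-2/3}\rceil$. There is an algorithm that, given $\eta,\gamma,\Delta$, runs in time $O(d\Delta^{-4/3})$ per round and has the following guarantee on every sequence with drift rate $\Delta$. In each round $T>2n$ for which $D^{(T)}$ is $(\eta,\gamma)$-Massart, with probability at least $9/10$,
\[
\err^{(T)}(\hat h^{(T)})\le\eta+\Delta^{1/3}\Big(\frac{21}{\gamma}+\sqrt{2\ln(40n)}\Big)=\eta+\tilde O(\Delta^{1/3}/\gamma).
\]
\end{theorem}

This is slightly stronger than the original statement, because the rounds before $T$ need not satisfy any margin or noise condition. The only outside result used in the proof is Hoeffding's inequality.

Both proofs measure the progress that a stochastic step makes toward one fixed target. In \cite[Lemma~3.1]{MCDD26}, this progress is analyzed point by point under the old distribution that generated the example, for which the fixed target is the wrong one. That requires three regions of the domain, four correction functions, and eight supporting claims, including bounds on the disagreement between two targets and on the change in the noise function. The result is then combined with a regret bound for projected gradient descent and a martingale tail bound.

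We change the distribution first. The progress lies in $[-1/\gamma,1/\gamma]$ for every example and every weight vector, so we may compute its mean under $D^{(T)}$ at a cost of $O(n\Delta/\gamma)$. Under $D^{(T)}$ the target is the right one, and a one-line identity bounds the mean progress below by the error minus $\eta$. The classical Perceptron potential argument then yields a good iterate. As in \cite{MCDD26}, we select one on held-out examples.

The same argument recovers the two other guarantees for efficient learners in \cite{MCDD26}. Theorem~\ref{th rcn} is their result for RCN, and Theorem~\ref{th low} extends their realizable result to all noise rates. We do not revisit their information-theoretic bounds or their low-degree lower bound.

\subsection{Related Work}

\paragraph{Learning with Distribution Drift}
The optimal statistical rates for VC classes in the realizable and agnostic settings were determined in \cite{Bar92,HL94,BL97,Lon99}, and training on a window of recent examples is standard in that literature. Efficient learners for noiseless halfspaces appear in \cite{HL94} and, for uniform marginals, in \cite{CMEV10,HKY15}. Closest to our treatment of drift is the online-to-batch conversion of Mohri and Mu\~noz Medina \cite[Section~5]{MM12}, which replaces each round's distribution by the final one inside the expected loss. We make the same replacement inside the expected change of a potential.

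\paragraph{Halfspace Learning with Label Noise}
Without drift, error $\eta+\eps$ was first achieved efficiently in \cite{DGT19}, and by a proper learner in \cite{CKMY20}. Leaky ReLU gradients reweighted by the inverse margin were used for online learning with a fixed target in \cite{DKTZ24}, and they give sample complexity $\tilde O((\gamma\eps)^{-2})$ \cite{CKST24,DZ24}. These results do not give Theorem~\ref{th main} by simply treating the window as an i.i.d.\ sample. The generic bound on the total variation distance between the two is $O(n^2\Delta)$, which limits $n$ to $O(\Delta^{-1/2})$ and leads to excess error $\tilde O(\Delta^{1/4}/\gamma)$.

\paragraph{Sources of the Argument}
Our update is the Perspectron of \cite{CKST24}, rescaled. The lower bound in Lemma~\ref{lm progress} is their Lemma~2, for which we give a condensed proof; a similar inequality appears in \cite{DZ24}. The potential argument descends from Novikoff \cite{Nov62} and is also how \cite{CKST24} analyze the update. Selecting an iterate on held-out data goes back at least to Littlestone \cite{Lit89}, and the window lengths $\Delta^{-2/3}$ and $(\gamma\Delta)^{-1/2}$ are those of \cite{MCDD26}, up to logarithms. Our contribution is to show that a uniform bound on the one-step progress carries this static analysis over to drift, and to derive Theorem~\ref{th low} from it.

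\subsection{Notation}

We fix the round $T$ and write $\err(w):=\err^{(T)}(h_w)$. A labeled example is denoted $z=(x,y)$, and $\E_t$ is the expectation over $z\sim D^{(t)}$. Norms are Euclidean, and $[n]=\{1,\dots,n\}$. Running time counts arithmetic operations. The notation $\tilde O(\cdot)$ suppresses factors polylogarithmic in $1/\Delta$ and $1/\gamma$.

\section{Efficient Learning under Drift and Massart Noise}\label{sec efficient}

This section contains the full proof of Theorem~\ref{th main}. Algorithm~\ref{alg main} trains on the older half of the last $2n$ examples and selects an iterate on the newer half. Its update direction is
\[
g(w;z):=\ell(w;z)\,\frac{h_w(x)\,x}{1+|w\cdot x|},
\qquad\text{where}\qquad
\ell(w;z):=\Ind\{h_w(x)\ne y\}-\eta .
\]
Note that $\norm{g(w;z)}\le|\ell(w;z)|\le1$ and $\E_T\,\ell(w;z)=\err(w)-\eta$.

\begin{algorithm}[h]
\caption{\textsc{WindowPerspectron} (Hypothesis for Round $T>2n$)}\label{alg main}
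\begin{algorithmic}[1]
\State \textbf{Input:} noise bound $\eta$, step size $\mu$, examples $z_1,\dots,z_{2n}$ of rounds $T-2n,\dots,T-1$
\State $w_1\gets0$
\For{$i=1,\dots,n$}
\State $w_{i+1}\gets w_i-\mu\,g(w_i;z_i)$
\EndFor
\State Let $\herr(w)$ be the fraction of $z_{n+1},\dots,z_{2n}$ that $h_w$ misclassifies
\State Return $h_{\hat w}$, where $\hat w$ minimizes $\herr$ over $\{w_1,\dots,w_n\}$
\end{algorithmic}
\end{algorithm}

Drift enters the analysis only through the following standard property of total variation distance.

\begin{fact}[Change of Distribution]\label{fact tv}
If $f$ takes values in an interval of length $L$ and $T-2n\le t<T$, then $|\E_tf-\E_Tf|\le2n\Delta L$.
\end{fact}

\begin{proof}
By the triangle inequality, $\dtv(D^{(t)},D^{(T)})\le2n\Delta$. Shift $f$ into $[0,L]$ and write $\E f=\int_0^L\pr[f>s]\,ds$ under each distribution.
\end{proof}

The next lemma involves only the distribution $D^{(T)}$.

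\begin{lemma}[Bounded Progress]\label{lm progress}
Let $D^{(T)}$ be $(\eta,\gamma)$-Massart with target $w^*$, and let $u:=w^*/\gamma$. For every $w\in\R^d$, the progress $F_w(z):=g(w;z)\cdot(w-u)$ satisfies
\[
|F_w(z)|\le1/\gamma\quad\text{for all }z\in\B\times\{\pm1\},
\qquad\text{and}\qquad
\E\nolimits_TF_w\ge\err(w)-\eta .
\]
\end{lemma}

\begin{proof}
Write $\ell=\ell(w;z)$, $a=|w\cdot x|$, and $b=h_w(x)\,(u\cdot x)$. Then
\begin{equation}\label{eq identity}
F_w(z)=\ell\,\frac{a-b}{1+a}=\ell-\frac{(1+b)\,\ell}{1+a}.
\end{equation}
The first form gives $|F_w|\le1/\gamma$, since $|a-b|\le a+1/\gamma\le(1+a)/\gamma$. Now draw $z\sim D^{(T)}$ and condition on $x$. If $h_w(x)=h_{w^*}(x)$, then $b\ge1$ and $\E[\ell\mid x]=\eta(x)-\eta\le0$. Otherwise $b\le-1$ and $\E[\ell\mid x]=1-\eta(x)-\eta\ge0$. In both cases $(1+b)\E[\ell\mid x]\le0$, so the second form in \eqref{eq identity} gives $\E_TF_w\ge\E_T\ell=\err(w)-\eta$.
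\end{proof}

\begin{proof}[Proof of Theorem~\ref{th main}]
Let $\eps=\Delta^{1/3}$, so that $n\eps^2\ge1$ and $2n\Delta\le4\eps$. Run Algorithm~\ref{alg main} with $\mu=5\eps/\gamma$. This takes time $O(n^2d)=O(d\Delta^{-4/3})$.

\emph{Some iterate has small error.} Call $w$ \emph{bad} if $\err(w)>\eta+13\eps/\gamma$. If $w$ is bad and $T-2n\le t<T$, then Fact~\ref{fact tv} and Lemma~\ref{lm progress} give $\E_tF_w\ge\E_TF_w-8\eps/\gamma\ge\mu$. Hence
\begin{equation}\label{eq step}
\E\nolimits_t\norm{w-\mu g(w;z)-u}^2\le\norm{w-u}^2-2\mu\E\nolimits_tF_w+\mu^2\le\norm{w-u}^2-\mu^2 .
\end{equation}
Let $B_i$ be the event that $w_1,\dots,w_i$ are all bad, with $B_0$ the sure event, and let $\Phi_i=\E[\norm{w_i-u}^2\,\Ind\{B_{i-1}\}]$. Both $w_i$ and $B_i$ are determined by $z_1,\dots,z_{i-1}$, which are independent of $z_i$. Conditioning on these examples and using \eqref{eq step} and $B_n\subseteq B_i\subseteq B_{i-1}$, we get
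\[
\Phi_{i+1}\le\E\big[(\norm{w_i-u}^2-\mu^2)\,\Ind\{B_i\}\big]\le\Phi_i-\mu^2\pr[B_n]
\qquad\text{for } i\in[n].
\]
Since $\Phi_1=1/\gamma^2$ and $\Phi_{n+1}\ge0$, summing over $i$ gives $\pr[B_n]\le1/(n\mu^2\gamma^2)\le1/25$.

\emph{The selected iterate is almost as good.} Condition on $z_1,\dots,z_n$. Each $\herr(w_i)$ is then an average of $n$ independent indicators, and its mean is within $4\eps$ of $\err(w_i)$ by Fact~\ref{fact tv}. Let $\lambda=\eps\sqrt{\ln(40n)/2}$. By Hoeffding's inequality (Fact~\ref{fact hoeffding}) and a union bound, $|\herr(w_i)-\err(w_i)|\le4\eps+\lambda$ for all $i\in[n]$, except with probability $2ne^{-2n\lambda^2}\le1/20$. Therefore, with probability at least $1-1/25-1/20>9/10$,
\[
\err(\hat w)\le\min_{i\in[n]}\err(w_i)+8\eps+2\lambda\le\eta+21\eps/\gamma+\eps\sqrt{2\ln(40n)}.\qedhere
\]
\end{proof}

The rest of the section gives two further applications of this argument.

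\paragraph{Drifting Halfspaces with RCN}
Under RCN one can compete with $\opt_T:=\min_w\err(w)$ without knowing the noise rate. Following \cite[Theorem~3.1]{MCDD26}, we try a grid of values of $\eta$. Since only $D^{(T)}$ has to satisfy the noise condition, there is no need to control how the noise rate moves within the window. The proof is in Appendix~\ref{app rcn}.

\begin{theorem}[Unknown Random Classification Noise]\label{th rcn}
There is an algorithm that, given $\gamma$ and the drift rate $\Delta$, runs in time $O(d\Delta^{-2})$ per round and has the following guarantee. In each round $T>2\lceil\Delta^{-2/3}\rceil$ for which $D^{(T)}$ has margin $\gamma$ and RCN, with probability at least $9/10$, $\err^{(T)}(\hat h^{(T)})\le\opt_T+\tilde O(\Delta^{1/3}/\gamma)$.
\end{theorem}

\paragraph{Drifting Halfspaces with Little or No Noise}
Inequality \eqref{eq step} bounds $\norm{g}^2$ by $1$, although for a bad $w$ its mean under $D^{(T)}$ is at most $\err(w)$. Using this improves the rate when $\eta$ is small. The proof is in Appendix~\ref{app low}.

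\begin{theorem}[Noise-Dependent Rate]\label{th low}
Let $n=\lceil\eta^{1/3}\Delta^{-2/3}+(\gamma\Delta)^{-1/2}\rceil$, where $\Delta$ is the drift rate. For a step size depending only on $\eta,\gamma,\Delta$, Algorithm~\ref{alg main} has the following guarantee. In each round $T>2n$ for which $D^{(T)}$ is $(\eta,\gamma)$-Massart, with probability at least $9/10$,
\[
\err^{(T)}(\hat h^{(T)})\le\eta+\tilde O\Big(\frac{(\eta\Delta)^{1/3}}{\gamma}+\frac{\Delta^{1/2}}{\gamma^{3/2}}\Big).
\]
\end{theorem}

The case $\eta=0$ is \cite[Theorem~3.2]{MCDD26}. It is proved there with a separate algorithm, using the noiseless version of the same second-moment bound.

\section{Conclusion}

The error bound $\eta+\tilde O(\Delta^{1/3}/\gamma)$ follows from the static analysis of the Perspectron and one change of distribution per step. It balances a learning term $1/(\gamma\sqrt n)$ against a drift term $n\Delta/\gamma$, and the factor $1/\gamma$ in the drift term comes only from the range of $F_w$. A drift term of $O(n\Delta)$ would improve the excess error to $\tilde O(\Delta^{1/3}/\gamma^{2/3})$. We do not know whether an efficient learner can achieve this, for instance by using the Massart condition in the earlier rounds, which our proof ignores.

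\appendix

\section*{Appendix}
Appendix~\ref{app inequality} states the two classical tail bounds that we use. Appendix~\ref{app proofs} proves Theorems~\ref{th rcn} and~\ref{th low}, neither of which is needed for Theorem~\ref{th main}.

\section{Concentration Inequalities}\label{app inequality}

Let $\hat p$ be the average of $n$ independent $\{0,1\}$-valued random variables, not necessarily identically distributed, and let $p=\E\hat p$. Both facts are standard consequences of \cite[Theorem~1]{Hoe63}.

\begin{fact}[Hoeffding's Inequality]\label{fact hoeffding}
For every $\lambda>0$, $\pr[|\hat p-p|>\lambda]\le2e^{-2n\lambda^2}$.
\end{fact}

\begin{fact}[Chernoff Bounds]\label{fact chernoff}
If $\theta>p$, then $\pr[\hat p\ge\theta]\le e^{-n(\theta-p)^2/(2\theta)}$. If $\theta<p$, then $\pr[\hat p\le\theta]\le e^{-n(p-\theta)^2/(2p)}$.
\end{fact}

\section{Omitted Proofs from Section~\ref{sec efficient}}\label{app proofs}

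\subsection{Proof of Theorem~\ref{th rcn}}\label{app rcn}

\begin{proof}
Let $\eta_T\le1/2$ be the noise rate of $D^{(T)}$. Given $x$, every hypothesis errs with probability at least $\eta_T$, and the target attains this, so $\opt_T=\eta_T$.

Take $n,\eps,\mu$ as in the proof of Theorem~\ref{th main}. Run the loop of Algorithm~\ref{alg main} once for each $\eta\in\{j/(2n):j\in[n]\}$, and return the minimizer of $\herr$ over all $n^2$ candidates. This takes time $O(n^3d)=O(d\Delta^{-2})$. Some grid value $\eta$ lies in $[\eta_T,\eta_T+1/(2n)]$, and $D^{(T)}$ is $(\eta,\gamma)$-Massart for that value. By the first part of the proof of Theorem~\ref{th main}, with probability at least $24/25$ some candidate has error at most $\opt_T+1/(2n)+13\eps/\gamma$. The second part applies with $\lambda=\eps\sqrt{\ln(40n^2)/2}$ and shows that selection loses at most $8\eps+2\lambda$, except with probability $1/20$. As $1/(2n)\le\eps$, the theorem follows.
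\end{proof}

\subsection{Proof of Theorem~\ref{th low}}\label{app low}

\begin{proof}
Set
\[
K=\frac{40}{\gamma^2}+8\ln(20n),\qquad
\alpha=\sqrt{\frac{\eta K}{n}}+\frac Kn+\frac{20n\Delta}{\gamma},\qquad
\mu=\frac{\alpha}{\eta+\alpha}\le1 .
\]
Then $\alpha^2\ge\alpha\sqrt{\eta K/n}+\alpha K/n\ge(\eta+\alpha)K/n$, that is, $n\mu\alpha\ge K$. The choice of $n$ gives
\[
\sqrt{\eta/n}\le(\eta\Delta)^{1/3},\qquad
1/n\le(\gamma\Delta)^{1/2},\qquad
n\Delta\le2(\eta\Delta)^{1/3}+2(\Delta/\gamma)^{1/2}.
\]
Thus $\alpha=\tilde O((\eta\Delta)^{1/3}/\gamma+\Delta^{1/2}/\gamma^{3/2})$, and it suffices to show that $\err(\hat w)\le\eta+5\alpha$ with probability at least $9/10$.

\emph{Some iterate has small error.} Now call $w$ bad if $\err(w)>\eta+\alpha$. A step from $w$ on the example $z$ decreases $\norm{w-u}^2$ by exactly $\mu f(z)$, where $f(z):=2F_w(z)-\mu\norm{g(w;z)}^2$. For a bad $w$,
\[
\E\nolimits_T\norm{g(w;z)}^2\le\E\nolimits_T\ell(w;z)^2=(1-2\eta)\,\err(w)+\eta^2\le\err(w),
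\]
and $\mu\,\err(w)\le\err(w)-\eta$ because $(1-\mu)\,\err(w)=\eta\,\err(w)/(\eta+\alpha)\ge\eta$. So Lemma~\ref{lm progress} gives $\E_Tf\ge\err(w)-\eta\ge\alpha$. It also shows that $f$ takes values in an interval of length $5/\gamma$. By Fact~\ref{fact tv}, $\E_tf\ge\alpha-10n\Delta/\gamma\ge\alpha/2$ for $T-2n\le t<T$. The conclusion of \eqref{eq step} therefore holds with decrease $\mu\alpha/2$ in place of $\mu^2$, and the same summation gives
\[
\pr[B_n]\le\frac{2}{n\mu\alpha\gamma^2}\le\frac{2}{K\gamma^2}\le\frac1{20}.
\]

\emph{The selected iterate is almost as good.} Condition on $z_1,\dots,z_n$ and let $\theta=\eta+3\alpha$. By Fact~\ref{fact tv}, the mean $p_i$ of $\herr(w_i)$ is within $2n\Delta\le\alpha$ of $\err(w_i)$. Say that $w_i$ is \emph{misjudged} if it is not bad but $\herr(w_i)\ge\theta$, or if $\err(w_i)>\eta+5\alpha$ but $\herr(w_i)\le\theta$. The first case requires $p_i\le\theta-\alpha$, and the second requires $p_i\ge\theta+\alpha$. Since $(p-\theta)^2/p$ is increasing for $p\ge\theta$, Fact~\ref{fact chernoff} shows that $w_i$ is misjudged with probability at most
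\[
\exp\Big(-\frac{n\alpha^2}{2(\eta+4\alpha)}\Big)\le e^{-n\mu\alpha/8}\le e^{-K/8}\le\frac1{20n}.
\]
Hence, with probability at least $9/10$, some candidate is not bad and no candidate is misjudged. In that event $\herr(\hat w)<\theta$, and so $\err(\hat w)\le\eta+5\alpha$.
\end{proof}

\end{document}
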